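# An Adaptive Accelerated Method That Pays Only Logarithmically for Flat Directions, and its Homotopy Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive accelerated methods minimize a strongly convex composite function in about $\sqrt{L/\mu_1}\,\ln(1/\epsilon)$ gradient evaluations, where $\mu_1$ is the unknown smallest curvature. We show that $\mu_1$ can be replaced by the $(k+1)$-th smallest curvature $\mu_{k+1}$. Our restart scheme lowers its convexity estimate along learned directions and needs $O\big((k+\sqrt{L/\mu_{k+1}})\ln(1/\epsilon)\big)$ evaluations, plus a term that is independent of $\epsilon$ and logarithmic in $1/\mu_1$. The coefficient of $\ln(1/\epsilon)$ is optimal for deterministic methods. Neither a quadratic objective nor a continuous Hessian is assumed. Combined with homotopy continuation, the method solves the $\ell_1$-regularized least-squares problem with only logarithmic dependence on the smallest restricted eigenvalue, whenever the ill-conditioning comes from a few directions.

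## 1. Introduction

This paper studies the gradient complexity of the composite problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \phi(x)=f(x)+\Psi(x).\tag{1}$$

Here $\Psi$ is closed, proper and convex, and $f$ is convex and differentiable near $\operatorname{dom}\Psi$, with an $L$-Lipschitz gradient on $\operatorname{dom}\Psi$. Unmarked norms are Euclidean. Write $f_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$. We describe strong convexity by an unknown matrix $M$:

$$f(x)\ge f_y(x)+\tfrac12(x-y)^TM(x-y)\qquad\forall\,x,y\in\operatorname{dom}\Psi.\tag{2}$$

Let $0<\mu_1\le\dots\le\mu_n\le L$ be the eigenvalues of $M$, and put $\kappa=L/\mu_1$ and $\kappa_k=L/\mu_{k+1}$. Ordinary strong convexity is the case $M=\mu_1I$.

Building on Nesterov (2013), Lin & Xiao (2014, Theorem 2) solve (1) without knowing $\mu_1$ in $O(\sqrt\kappa\,\ln\kappa\,\ln(\kappa/\epsilon))$ iterations. Later work removed the factor $\ln\kappa$ and weakened the assumptions (Alamo et al., 2019; Lan et al., 2023; Jiang et al., 2026; Kuruzov et al., 2026). The resulting rate $\sqrt\kappa\ln(1/\epsilon)$ is optimal in terms of $\kappa$ alone. In these bounds, however, one flat direction is as expensive as $n$ of them.

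For unconstrained quadratics, conjugate gradients do much better: about $\sqrt{\kappa_k}\,(k\ln\kappa+\ln(1/\epsilon))$ iterations suffice (Axelsson & Lindskog, 1986). The related results we know for nonquadratic functions need more structure. Gladin et al. (2021) assume a known splitting of the variables, and Kelner et al. (2022) assume a sum of noninteracting functions. Liu et al. (2023) discount the *largest* eigenvalues, for quadratics and for functions with Lipschitz Hessians.

Our first result is a method that, for any chosen integer $k\ge0$, solves (1) with

$$O\Big(\big(k+\sqrt{\kappa_k}\big)\big((k+1)\ln(2\kappa)+\ln(1/\epsilon)\big)\Big)\tag{3}$$

evaluations of $f$ and $\nabla f$. It knows neither $L$, nor $M$, nor the flat directions. For $k=0$ this is the known optimal rate. For $k\le\sqrt{\kappa_k}$ it extends the conjugate gradient bound to all problems (1), which to our knowledge is new. If $k$ and $\kappa_k$ are bounded, the dependence on $\kappa$ falls from $\sqrt\kappa$ to $\ln\kappa$.

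Our second result concerns the $\ell_1$-regularized least-squares problem

$$\underset{x}{\text{minimize}}\quad\phi_\lambda(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1.\tag{4}$$

The homotopy bound of Lin & Xiao (2014, Theorem 4) grows with the square root of a restricted condition number, improving on the linear dependence in Xiao & Zhang (2013). Under their assumption on the data, we show that this condition number may be computed after discounting any $k$ directions.

All our bounds count evaluations of $f$ and $\nabla f$. Between evaluations, the method solves convex subproblems that involve only $\Psi$ and stored data. We assume these are solved exactly. They cost more than a proximal step, and we make no claim about running time.

## 2. An accelerated level method for elongated trust regions

The restart scheme will search ellipsoids with a few very long axes. This section gives an inner method whose cost depends on the number of long axes, and only logarithmically on their lengths.

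The method keeps a center $c$, an iterate $x$, a target decrease $\Delta>0$ and an integer $t\ge1$. It also keeps a scalar $\mu>0$ and a matrix $C\succeq I$, and $\mu C^{-1}$ serves as its estimate of $M$. Define

$$R=\sqrt{\Delta/\mu},\quad \sigma=R/\sqrt t,\quad S=R^2C,\quad |w|_S=\sqrt{w^TS^{-1}w},\quad \nu(C)=\operatorname{tr}(I-C^{-1}).$$

Note that $|w|_S\le\|w\|/R$. The quantity $\nu(C)$ is a soft count of the long axes.

A growing set $\mathcal Y$ of query points defines the model $\psi=\max_{y\in\mathcal Y}f_y+\Psi\le\phi$. A growing set $\mathcal B$ holds *cuts*, which are affine minorants of $\psi$. A *witness* is a point $q$ with

$$|q-c|_S\le1,\qquad \ell(q)\le\phi(c)-4\Delta\quad\forall\ell\in\mathcal B.$$

Steps are taken only when a witness exists. Let

$$K=\{u:\ \ell(u)\le\phi(c)-3\Delta+2\sigma\|\nabla\ell\|\ \ \forall\ell\in\mathcal B\},$$

and let $\mathcal E(z,\Sigma)=\{z+\Sigma^{1/2}w:\|w\|\le1\}$. Put $h(\xi)=\xi-1-\ln\xi$. Each step solves

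$$V=\min_{z,\ \Sigma\succ0}\Big\{t|z-c|_S^2+\sum_{i=1}^n h(\xi_i)\ :\ \mathcal E(z,\Sigma)\subseteq K,\ |z-c|_S\le2\Big\},\tag{5}$$

where the $\xi_i$ are the eigenvalues of $tS^{-1}\Sigma$. This problem is convex in $(z,\Sigma^{1/2})$ and has compact sublevel sets. The pair $(q,\sigma^2I)$ is feasible, so the minimum is attained and

$$0\le V\le t+\ln\det C.\tag{6}$$

A *probe* at $z$ examines the ball $Z=\{u:\|u-z\|\le2\sigma\}$. It returns a point $u\in Z$ with $\psi(u)\le\phi(c)-3\Delta$ if there is one. Otherwise it returns an affine $\ell\le\psi$ with $\min_Z\ell>\phi(c)-3\Delta$. Such an $\ell$ exists by the minimax theorem, because $Z$ is compact and $\psi$ is the supremum of its affine minorants. Adding $\ell$ to $\mathcal B$ removes $z$ from $K$.

**Algorithm 1** (one step)

1. Compute $z$ from (5).
2. Probe at $z$. If a cut is returned, add it to $\mathcal B$ and end the step (a *null step*). Otherwise call the returned point $u_0$.
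3. Add $y=x+(u_0-x)/t$ to $\mathcal Y$ and probe at $z$ again. A cut again gives a null step. Otherwise call the returned point $u$, and put $x^+=x+(u-x)/t$.
4. If $f(x^+)-f_y(x^+)>\Delta/t$, double $t$ and end the step.
5. Set $x\leftarrow x^+$ (a *serious step*). If now $\phi(x)\le\phi(c)-\Delta$, set $c\leftarrow x$ (a *move*).

Between steps we allow *restarts*. A restart sets $x\leftarrow c$ and changes $(\Delta,\mu,C)$ so that the new values, marked by primes, satisfy

$$S/2\preceq S'\preceq4S,\qquad R'\le2R.\tag{7}$$

The sets $\mathcal Y$ and $\mathcal B$ are kept.

**Theorem 1.** *Consider a finite sequence of steps and restarts that begins with $x=c\in\operatorname{dom}\Psi$. Suppose that at every step a witness exists, $\nu(C)\le t$, and $\ln\det C\le\Lambda t$. Let $E$ be the total number of moves and restarts, and let $\bar t$ be the final value of $t$. Then the number of steps is $O(\bar t\,(E+\Lambda+1))$.*

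The averaging in Algorithm 1 comes from the accelerated level method of Lan (2015). Loginov et al. (2026) use a level method with Steiner centers on the $\ell_1$ ball. Our center (5) regularizes the inscribed ellipsoid of Tarasov, Khachiyan & Erlikh (1988), whose volume argument we adapt. The objective is twice a Gaussian relative entropy, as in confidence-weighted learning (Dredze et al., 2008). What matters here is that $\Lambda$ is added to $E$ rather than multiplied by it, and that $n$ does not appear.

## 3. An adaptive method with directional restart

Lin and Xiao restart under two conditions. One records progress. The other shows that the convexity estimate is too large, and they then divide the estimate by a constant. We keep this pattern, but normally lower the estimate only along the direction just travelled. For this purpose we store an *anchor* $a$ and test:

- A: no witness exists.
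- B: $\phi(c)\le\phi(a)-16\Delta$.

**Algorithm 2** (input: $x_0$, a nonzero $\zeta_0\in\partial\phi(x_0)$, $k$, $\mu_0$, $\epsilon$)

Set $p=2k+2$, $t=p+1$, $j=0$, $a=c=x=x_0$, $\mu=\mu_0$, $C=I$, $\Delta=\Delta_0=\|\zeta_0\|^2/\mu_0$, $\mathcal Y=\{x_0\}$ and $\mathcal B=\emptyset$. Repeatedly execute the first case that applies.

1. **Condition B holds.** Apply the first applicable update:
   - (*reduce*) If $\nu(C)>p$, set $C\leftarrow(I+C)/2$ and $\mu\leftarrow\mu/2$.
   - (*forget*) If $j=2p$, set $C\leftarrow(I+C)/2$ and $j\leftarrow0$.
   - (*dilate*) Otherwise put $v=(c-a)/(R\,|c-a|_S)$, and set $C\leftarrow C+vv^T$ and $j\leftarrow j+1$.

   Then set $\Delta\leftarrow2\Delta$ and $x\leftarrow c$.
2. **Condition A holds.** Set $a\leftarrow c$, $x\leftarrow c$ and $\Delta\leftarrow\Delta/2$. Compute
$$\hat x=\arg\min_u\Big\{f_c(u)+\Psi(u)+\frac{\mu_0}2\|u-c\|^2\Big\}$$
and $\zeta=\nabla f(\hat x)-\nabla f(c)+\mu_0(c-\hat x)\in\partial\phi(\hat x)$. If $\|\zeta\|\le\epsilon$, return $\hat x$.
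3. **Otherwise** take one step of Algorithm 1.

The pair $(x_0,\zeta_0)$ can be obtained from one proximal gradient step. The rank-one update is a space dilation in the spirit of Shor (1985). Violated lower-bound certificates are also used to tune a scalar growth parameter by Lin & Zhang (2026).

The first lemma shows that the anchor always carries a certificate, and that dilations occur only in directions of small curvature. Let $x^\star$ be a minimizer and $\phi^\star=\phi(x^\star)$.

**Lemma 1.** *Suppose (2) holds with some $M\succeq0$. Cases 1 and 2 of Algorithm 2 are restarts satisfying (7). At all times $\nu(C)\le p+1$, $\phi(c)\le\phi(a)\le\phi(x_0)$, and*

$$\psi(u)\ge\phi(a)-8\Delta\max\{1,|u-a|_S\}\qquad\forall u.\tag{8}$$

*Every dilation satisfies $v^TMv\le16\mu$. If $\phi(a)-\phi^\star\ge\frac\gamma2\|a-x^\star\|^2$ for some $\gamma>0$, then*

$$\phi(a)-\phi^\star\le\max\{8,\,128\mu/\gamma\}\,\Delta.\tag{9}$$

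We state the counting argument in a form that also serves Section 4.

**Lemma 2.** *Suppose (2) holds with some $M\succeq0$. Let $F$ be a subspace with $\dim F\le k$. Let $\beta\ge1$, $0<m_0\le m_F\le\bar L$ and $m_F/\beta\le\mu_0\le\bar L$. Assume that*

*(i) every dilation has $\|v\|^2\le\beta\mu/m_0$ and $\operatorname{dist}(v,F)^2\le\beta\mu/m_F$;*

*(ii) $t$ is doubled only when $t^2\le\beta\bar L/\mu$.*

*Then, as long as $\Delta\ge\Delta_0/X$ for some $X\ge1$, the number of evaluations made by Algorithm 2 is*

$$O\Big(\big(k+\sqrt{\bar L/m_F}\big)\big((k+1)\ln(2\bar L/m_0)+\ln X\big)\Big),$$

*with a constant depending only on $\beta$.*

**Theorem 2.** *Suppose (2) holds with $\mu_1>0$. Let $0\le k<n$, $\mu_{k+1}/2\le\mu_0\le L$ and $0<\epsilon\le\|\zeta_0\|$. Then Algorithm 2 returns $\hat x$ with $\operatorname{dist}(0,\partial\phi(\hat x))\le\epsilon$ after*

$$O\Big(\big(k+\sqrt{\kappa_k}\big)\Big((k+1)\ln(2\kappa)+\ln\frac{\|\zeta_0\|}{\epsilon}\Big)\Big)$$

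*evaluations of $f$ and $\nabla f$. The constant is absolute.*

This guarantee implies the $\ell_\infty$ stopping criterion of Lin and Xiao. Two remarks concern the inputs.

- As in their theorem, $\mu_0$ is only an initial overestimate. If $x_0$ is interior to $\operatorname{dom}\Psi$ and $2k+1\le n$, one may take $\mu_0=\max_{i\le2k+1}\langle\nabla f(x_0+\eta e_i)-\nabla f(x_0),e_i\rangle/\eta$ for small $\eta>0$. Indeed, the $i$-th quotient lies in $[M_{ii},L]$, and $\sum_{i\le2k+1}M_{ii}\ge(k+1)\mu_{k+1}$.
- The input $k$ can be eliminated. Interleave copies with inputs $2^i-1$, $i\ge0$, giving copy $i$ a share of evaluations proportional to $(i+1)^{-2}$. Lemma 2 needs only an upper bound on $\dim F$. Hence the bound then holds for every $k$ with $\mu_{k+1}\le2\mu_0$ at once, up to a factor $O(\ln^2(k+2))$.

The next theorem shows how much of (3) is necessary.

**Theorem 3.** *Fix $k\ge0$ and positive numbers with $L\ge9\mu_{k+1}$ and $\mu_{k+1}\ge(k+1)^2\mu_1$. Let $X\ge\kappa^2$, and let $n$ be sufficiently large. Consider problems with $\Psi=0$ in which the smallest and $(k+1)$-th smallest eigenvalues of $M$ are at least $\mu_1$ and $\mu_{k+1}$. A deterministic first-order method that guarantees $\|\nabla f(\hat x)\|\le\|\nabla f(x_0)\|/X$ on this class needs, in the worst case,*

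$$\Omega\big((k+\sqrt{\kappa_k})\ln X+k\sqrt{\kappa_k}\big)$$

*evaluations.*

Thus the linear rate in Theorem 2 is optimal on this class. For $k\le\sqrt{\kappa_k}$, the whole bound is optimal except for the factor $\ln\kappa$ in its additive term. For larger $k$ we do not know whether the additive term $k^2\ln\kappa$ can be reduced. The proof of Theorem 3 assembles classical constructions (Nemirovski & Yudin, 1983; Nesterov, 2004) and smoothing as in Guzmán & Nemirovski (2015).

## 4. Homotopy continuation for sparse least squares

In problem (4), $f(x)=\frac12\|Ax-b\|^2$ may have a very large null space, so Theorem 2 does not apply. Let $\rho_+(A,s)$ and $\rho_-(A,s)$ be the largest and smallest values of $\|Ax\|^2$ over unit vectors with at most $s$ nonzero entries. Let $\omega_\lambda(x)$ be the smallest $\ell_\infty$ norm of an element of $\partial\phi_\lambda(x)$.

**Assumption 1.** *There is a vector $\bar x$, with support $\bar S$ of size $\bar s\ge1$, such that $\lambda_{\rm tgt}\ge8\|\nabla f(\bar x)\|_\infty$. There is an integer $s$ such that, with $\rho_+=\rho_+(A,s)$, $\rho_-=\rho_-(A,\bar s+2s)$ and $\rho_0=\rho_-(A,4s)$,*

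$$\rho_0>0,\qquad s\rho_-\ge64\,\bar s\,\rho_+.$$

Assumption 1 of Lin & Xiao (2014) implies this one with $s=\lfloor\tilde s/2\rfloor$, because their inequality (18) gives $\tilde s>192\,\bar s\,\rho_+(A,\tilde s)/\rho_-(A,\bar s+\tilde s)$. With this choice, $\bar\kappa=\rho_+/\rho_0$ is at most their restricted condition number $\kappa_{s'}$.

Let $F$ be any subspace with $\dim F\le k$, and let $\rho_F\in[\rho_0,\rho_+]$ be any number such that

$$\|Ax\|^2\ge\rho_F\operatorname{dist}(x,F)^2\qquad\text{whenever }\|x\|_0\le4s.\tag{10}$$

The value $\rho_F=\rho_0$ is always admissible.

**Algorithm 3** (input: $\lambda_{\rm tgt}$, $\epsilon$, $k$, $\mu_0$; parameter $\delta$)

Start from $x=0$ and $\lambda=\lambda_0=\|A^Tb\|_\infty$. While $\lambda>\lambda_{\rm tgt}$:

1. Set $\lambda\leftarrow\max\{(1-\delta)\lambda,\lambda_{\rm tgt}\}$. Put $\hat\epsilon=\epsilon$ if $\lambda=\lambda_{\rm tgt}$, and $\hat\epsilon=\delta\lambda$ otherwise.
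2. Let $\zeta_0$ be the minimum-norm element of $\partial\phi_\lambda(x)$. If $\zeta_0\ne0$, replace $x$ by the output of Algorithm 2 on $\phi_\lambda$, started at $x$, with stopping test $\|\zeta\|_\infty\le\hat\epsilon$.

**Theorem 4.** *There is an absolute constant $\delta>0$ for which the following holds. Suppose Assumption 1 and (10) hold, $0<\epsilon\le\lambda_{\rm tgt}<\lambda_0$, and $\delta\rho_+/2\le\mu_0\le\delta\rho_+$. Then Algorithm 3 returns $x$ with $\omega_{\lambda_{\rm tgt}}(x)\le\epsilon$ after*

$$O\bigg(\Big(k+\sqrt{\frac{\rho_+}{\rho_F}}\Big)\Big[\Big(1+\ln\frac{\lambda_0}{\lambda_{\rm tgt}}\Big)\big((k+1)\ln(2\bar\kappa)+\ln s\big)+\ln\frac{\lambda_{\rm tgt}}\epsilon\Big]\bigg)$$

*products with $A$ and $A^T$.*

The method does not know $F$, $\rho_F$, $\rho_0$ or $\bar s$. Unlike that of Lin and Xiao, it needs $\rho_+$ within a factor of two. Interleaving $O(\ln n)$ guesses between $\rho_+(A,1)$ and $n\rho_+(A,1)$ removes this input at the cost of that factor.

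As an example, take $k$ pairs of nearly equal columns. Let $F$ be spanned by $e_{2i-1}-e_{2i}$ for $i\le k$, with orthogonal projector $P_F$. Let $A=B(I-(1-\vartheta)P_F)$, where $0<\vartheta<1$ and $B$ has restricted eigenvalues in $[1/2,2]$ at level $4s+2k$. The eigenvalue condition in Assumption 1 holds for $s=\lceil256\bar s/\vartheta^2\rceil$, and (10) holds with $\rho_F=1/2$. The bound of Lin and Xiao grows at least as $1/\vartheta$. The bound in Theorem 4 grows as $\ln(1/\vartheta)$.

## 5. Appendix

### 5.1. Proof of Theorem 1

We use $V$ as a potential. In the *whitened* coordinates $u\mapsto(\sigma^2C)^{-1/2}(u-c)$, the objective of (5) is

$$J(z,\Sigma)=\|z\|^2+\operatorname{tr}\Sigma-\ln\det\Sigma-n.$$

**Lemma 3.** *Let $(z,\Sigma)$ solve (5). Suppose a new cut removes $z$ from $K$, the other data are unchanged, and (5) remains feasible. Then the new value satisfies $V'\ge V+2\ln(9/8)$.*

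*Proof.* Work in whitened coordinates, and let $(z',\Sigma')$ be the new solution. Write $\Sigma=WW^T$ and $\Sigma'=WD^2W^T$ with $D$ positive diagonal. Put $r=\min_iD_{ii}$, $\bar z=(z+z')/2$ and $e=(z-z')/2$. The point $\bar z$ satisfies the norm constraint in (5). It suffices to find an ellipsoid in the old $K$, centered at $\bar z$, with $J\le(V+V')/2-\ln(9/8)$, since that value is at least $V$.

Suppose $r\le1/2$. Take $\Sigma_1=W\big(\frac{I+D}2\big)^2W^T$. Every point of $\mathcal E(\bar z,\Sigma_1)$ is a midpoint of points of the two ellipsoids, so it lies in $K$. Convexity of the squared Euclidean and Frobenius norms gives

$$J(\bar z,\Sigma_1)\le\frac{V+V'}2-\sum_i\ln\frac{(1+D_{ii})^2}{4D_{ii}}\le\frac{V+V'}2-\ln\frac98.$$

Suppose $r>1/2$. Take $\Sigma_2=WDW^T+ee^T$. If a halfspace $\{u:\langle g,u-\bar z\rangle\le\alpha\}$ contains $K$, then

$$\alpha-\langle g,e\rangle\ge\|W^Tg\|,\qquad\alpha+\langle g,e\rangle\ge\|DW^Tg\|.$$

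Thus $\alpha\ge0$. Multiplying the two inequalities and applying Cauchy–Schwarz gives $\alpha^2\ge g^T\Sigma_2g$. Hence $\mathcal E(\bar z,\Sigma_2)\subseteq K$. Since $\|\bar z\|^2+\|e\|^2=(\|z\|^2+\|z'\|^2)/2$ and $D\preceq(I+D^2)/2$,

$$J(\bar z,\Sigma_2)\le\frac{V+V'}2-\ln\big(1+\|D^{-1/2}W^{-1}e\|^2\big).$$

Finally, $z\notin\mathcal E(z',\Sigma')$ gives $\|D^{-1}W^{-1}e\|>1/2$. Therefore $\|D^{-1/2}W^{-1}e\|^2>r/4>1/8$. ∎

**Lemma 4.** *Suppose two consecutive steps use the same $t$ and are separated by $i\ge0$ restarts and possibly a move. Then their values satisfy $V'\ge V-(13+5i)t$.*

*Proof.* Primes refer to the later step. By (7), $2^{-i}S\preceq S'\preceq4^iS$ and $\sigma'\le2^i\sigma$. Also $\phi(c')\le\phi(c)$. Each point $u$ returned by a probe has $|u-c|_S\le2+2\sigma/R\le4$. The iterate $x$ is a convex combination of $c$ and such points, so $|c'-c|_S\le4$.

Let $q$ be a witness at the earlier step, and let $(z',\Sigma')$ solve the later problem. Put $\theta=2^{-i-3}$ and $\tilde z=(1-\theta)q+\theta z'$. Then

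$$|\tilde z-c|_S\le1+\theta(4+2^{i+1})\le2.$$

An earlier cut $\ell$, with gradient $g$, is still present at the later step. Therefore

$$\ell(\tilde z)+\theta\sqrt{g^T\Sigma'g}\le\phi(c)-4(1-\theta)\Delta+2\theta\sigma'\|g\|\le\phi(c)-3\Delta+\sigma\|g\|.$$

It follows that $(\tilde z,\ \theta^2\Sigma'+\sigma^2I)$ is feasible for the earlier problem.

Let $\xi_1\le\dots\le\xi_n$ be the eigenvalues of $tS'^{-1}\Sigma'$, and let $\gamma_1\ge\dots\ge\gamma_n\ge1$ be those of $C$. Put $\chi=2^{-i}\theta^2=2^{-3i-6}$. In the earlier whitened coordinates, the $l$-th smallest eigenvalue of $\theta^2\Sigma'+\sigma^2I$ is at least $\max\{\chi\xi_l,1/\gamma_l\}$. Truncate these eigenvalues at $1$, which preserves feasibility. Since $h$ decreases on $(0,1]$, the $l$-th eigenvalue then contributes at most

- $\ln\gamma_l\le2(1-1/\gamma_l)$, if $\gamma_l\le2$;
- $h(\xi_l)+\ln(1/\chi)\le h(\xi_l)+2(1-1/\gamma_l)\ln(1/\chi)$, if $\gamma_l>2$.

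Summing gives $V\le4t+V'+2\nu(C)\ln(1/\chi)\le V'+(13+5i)t$. ∎

Now fix a value of $t$, and let $E_t$ count the moves and restarts made while it is in force. Before every step, $\phi(c)-\Delta<\phi(x)\le\phi(c)$. In a serious step, convexity of $f_y+\Psi$ gives

$$\phi(x^+)\le\Big(1-\frac1t\Big)\phi(x)+\frac{\phi(c)-3\Delta}t+\frac\Delta t\le\phi(x)-\frac\Delta t.$$

So there are at most $t(E_t+1)$ serious steps.

Between steps not separated by a move or restart, $V$ does not decrease, and after a null step it gains at least $2\ln(9/8)$. All other transitions together lose at most $18tE_t$, by Lemma 4. By (6), there are $O(t(E_t+\Lambda+1))$ null steps. At most one step doubles $t$. Summing over the geometrically increasing values of $t$ proves the theorem. ∎

### 5.2. Proof of Lemma 1

A dilation has $v^TC^{-1}v=1$. It therefore doubles $\det C$, and $C\preceq C+vv^T\preceq2C$. It raises $\nu(C)$ by at most one, because the decrease in $C^{-1}$ has rank one and is at most $I$. The other updates do not raise $\nu(C)$, so $\nu(C)\le p+1$.

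Including the change in $\Delta$, we have:

- $2S\preceq S'\preceq4S$ for a reduction or a dilation;
- $S\preceq S'\preceq2S$ for forgetting;
- $S'=S/2$ under condition A.

In each case $R'\le2R$, which proves (7). The ordering of the function values holds because moves decrease $\phi(c)$ and $a$ is an earlier center.

Initially $\psi(u)\ge\phi(x_0)-\|\zeta_0\|\|u-x_0\|=\phi(x_0)-\Delta|u-x_0|_S$, so (8) holds. Steps only increase $\psi$. Under condition B, $\Delta$ doubles and the norm $|\cdot|_S$ shrinks by at most a factor of two, so (8) persists.

Under condition A, $\psi>\phi(c)-4\Delta$ on $\{|u-c|_S\le1\}$. Since $\psi$ is convex and $\psi(c)\le\phi(c)$, this extends along rays to $\psi(u)\ge\phi(c)-4\Delta\max\{1,|u-c|_S\}$. That implies (8) after the restart.

At a dilation, put $\varrho=|c-a|_S$. Condition B and (8) give $\varrho\ge2$. Applying (8) and (2) at the midpoint yields

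$$\phi(a)-4\Delta\varrho\le\phi\Big(\frac{a+c}2\Big)\le\phi(a)-\frac18(c-a)^TM(c-a).$$

Hence $v^TMv\le32\Delta/(R^2\varrho)\le16\mu$.

Finally, let $G=\phi(a)-\phi^\star$. Taking $u=x^\star$ in (8) gives $G\le8\max\{\Delta,\sqrt{2\Delta\mu G/\gamma}\}$, which is (9). ∎

### 5.3. Proof of Lemma 2

Write $C-I=\sum_lw_lv_lv_l^T$, where $v_l$ was added when $\mu$ had the value $\mu^{(l)}$. Let $W=\sum_lw_l\mu^{(l)}/\mu$. A dilation adds one to $W$, a reduction leaves it unchanged, and forgetting halves it. At most $2p$ dilations occur without forgetting, so $W\le4p$.

Let $\Pi$ be the projector onto $F^\perp$. Assumption (i) gives

$$\operatorname{tr}(C-I)\le4p\beta\mu/m_0,\qquad\operatorname{tr}\big(\Pi(C-I)\big)\le4p\beta\mu/m_F.$$

The matrix $I-C^{-1}$ is bounded above by both $I$ and $C-I$. Using the first bound on $F$ and the second on $F^\perp$, we get

$$\nu(C)\le k+4p\beta\mu/m_F.$$

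Since $k<p/2$, a reduction requires $\mu>m_F/(8\beta)$. Thus $\mu\ge m_F/(16\beta)$ throughout. Put $Q=\bar L/m_0$. The number of reductions is $N_1=O(\ln(2Q))$. By (ii), $\bar t=O(k+\sqrt{\bar L/m_F})$.

For $\gamma\ge1$ we have $\ln\gamma\le(1-1/\gamma)(1+\ln\gamma)$ and $1+\ln\gamma\le\ln Q+\gamma/Q$. Applying these to the eigenvalues of $C$ gives

$$\ln\det C\le\nu(C)\ln Q+\operatorname{tr}(C-I)/Q=O(p\ln(2Q)).\tag{11}$$

Replacing $C$ by $(I+C)/2$ lowers $\log_2\det C$ by at most $\nu(C)$, because $-\log_2(1-\alpha/2)\le\alpha$ on $[0,1]$. Let $N_2$ count forgetting updates and $N_3$ dilations. Then

$$N_3\le\log_2\det C+(p+1)N_1+pN_2,\qquad N_2\le N_3/(2p).$$

So condition B is used $N_B=N_1+N_2+N_3=O(p\ln(2Q))$ times.

If condition A has been used $N_A$ times, then $\Delta=2^{N_B-N_A}\Delta_0$. Hence $N_A\le N_B+\log_2X$. Sixteen moves without a restart force condition B, so $E=O(N_A+N_B+1)$. By Lemma 1 and (11), Theorem 1 applies with $\Lambda=O(\ln(2Q))$. Each step or restart uses $O(1)$ evaluations, and the bound follows. ∎

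### 5.4. Proof of Theorem 2

Let $F$ be spanned by eigenvectors of $M$ for $\mu_1,\dots,\mu_k$. We apply Lemma 2 with $\beta=16$, $m_0=\mu_1$, $m_F=\mu_{k+1}$ and $\bar L=L$. Condition (i) follows from $v^TMv\le16\mu$. Since $\|x^+-y\|\le4\sigma/t$,

$$f(x^+)-f_y(x^+)\le\frac{8L\Delta}{\mu t^3},$$

which gives (ii).

It remains to bound $\Delta$ from below. At each stopping test we have $a=c$, and (9) gives $\|c-x^\star\|^2\le256\kappa\Delta/\mu_1$. The proximal gradient map fixes $x^\star$ and is $(1+L/\mu_0)$-Lipschitz. Thus

$$\|\zeta\|\le(L+\mu_0)(2+L/\mu_0)\|c-x^\star\|,$$

and so $\|\zeta\|^2=O(\kappa^5)\|\zeta_0\|^2\Delta/\Delta_0$. Every decrease of $\Delta$ is followed by a stopping test. Hence $\Delta_0/\Delta=O(\kappa^5\|\zeta_0\|^2/\epsilon^2)$ throughout the run, and Lemma 2 completes the proof. ∎

### 5.5. Proof of Theorem 3

Take $x_0=0$, let the queries be $x_0,\dots,x_N$, and treat the output as the last query. We prove three bounds. Their maximum is at least a third of their sum.

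**The term $\sqrt{\kappa_k}\ln X$.** We use the classical bound (Nemirovski & Yudin, 1983; see also Nesterov, 2004, Section 2.1.4). For every deterministic method and sufficiently large $n$, some quadratic with spectrum in $[\mu_{k+1},L]$ has

$$\|x_N-x^\star\|\ge\frac12\Big(\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1}\Big)^N\|x_0-x^\star\|>0.$$

Passing to gradients loses at most a factor $\kappa_k\le\sqrt X$. Hence $N=\Omega(\sqrt{\kappa_k}\ln X)$.

**The term $k\sqrt{\kappa_k}$.** Let $d=\lfloor(k+1)\sqrt{\kappa_k}\rfloor-1$, so that $d\le\sqrt\kappa$. Let $H$ be the $d\times d$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. For $U$ with orthonormal columns $u_1,\dots,u_d$, put

$$f(x)=\frac L8x^TUHU^Tx-\frac L4\langle u_1,x\rangle+\frac L2\|(I-UU^T)x\|^2.$$

The eigenvalues of $LH/4$ are $L\sin^2\frac{\pi i}{2(d+1)}\ge Li^2/(d+1)^2$, so $f$ belongs to the class.

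Choose each $u_{i+1}$ orthogonal to $x_0,\dots,x_i$ and to the earlier columns. The answer at $x_i$ then depends only on $u_1,\dots,u_{i+1}$, so the choices are consistent. If $N<d$, then $\langle u_d,x_N\rangle=0$. For $w=(1,\dots,d)^T$ we have $Hw=(d+1)e_d$, and therefore $\langle\nabla f(x_N),Uw\rangle=-L/4$. Thus

$$\|\nabla f(x_N)\|\ge d^{-3/2}\|\nabla f(0)\|>\|\nabla f(0)\|/X.$$

So $N\ge d$.

**The term $k\ln X$.** We may assume $k\ge20$. Let $m=\lfloor k/20\rfloor$ and $\Theta=200m^2$. We construct a maximum $g$ of $1$-strongly convex *pieces* on $\mathbb R^m$, and use its Moreau envelope

$$\tilde f(x)=\min_v\Big\{g(v)+\frac\Theta2\|v-x\|^2\Big\}.$$

This function is $\Theta$-smooth and $\frac12$-strongly convex. Since $400m^2\le\kappa$, the function $2\mu_1\tilde f(x_{1:m})+\frac L2\|x_{m+1:n}\|^2$ belongs to the class.

There are $I=\lfloor N/m\rfloor+1$ rounds of $m$ queries, with the last round padded if necessary. For $j=0,\dots,I-1$ put

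$$r_j=20^{-j},\quad E_j=mr_j^2,\quad G_j=20mr_j,\quad \eta_j=\frac{r_j}{4m},\quad q_j(v)=b_j+\tfrac12\|v-c_j\|^2,$$

where $b_0=0$, $b_{j+1}=b_j-10E_j$ and $c_0=0$. Round $j$ begins by adding the piece $q_j(v)+G_j(\|v-c_j\|_\infty-2r_j)$. At its $i$-th query, $0\le i<m$, the *candidates* are

$$q_j(v)+G_j\big(\pm(v-c_j)_l-i\eta_j\big),$$

where $l$ ranges over the coordinates not yet used in this round. Add a candidate $P$ that maximizes the resulting envelope value at the query, and answer with the current envelope. The chosen signs form a vector $\varepsilon_j\in\{\pm1\}^m$. Set $c_{j+1}=c_j-r_j\varepsilon_j$.

*Consistency within a round.* Let $\hat g$ be the current maximum, including $P$, and let $\hat v$ be the minimizer defining the answer. We claim that every candidate $P'$ satisfies

$$P'(\hat v)-G_j\eta_j\le\hat g(\hat v).\tag{12}$$

Suppose not. At distance $\varrho$ from $\hat v$ we then have $P-P'\le2G_j\varrho-G_j\eta_j<\Theta\varrho^2/2$, because $\Theta>2G_j/\eta_j$. The envelope objective grows by at least $\Theta\varrho^2/2$ away from $\hat v$. So, with $P'$ in place of $P$, that objective exceeds its old minimum at every $v\neq\hat v$. It does so at $\hat v$ too, by supposition. This contradicts the choice of $P$. By (12), later pieces of the round do not raise $\hat g(\hat v)$.

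*Consistency across rounds.* All pieces of round $j$ lie below $U_j(v)=q_j(v)+G_j\|v-c_j\|_\infty$. Both signs are candidates, so (12) and the first piece of the round give $\hat g(\hat v)\ge\underline U_j(\hat v)$, where

$$\underline U_j(v)=q_j(v)+G_j\max\{-r_j/4,\ \|v-c_j\|_\infty-2r_j\}\le U_j(v).$$

With $\xi=\|v-c_j\|_\infty/r_j$,

$$U_{j+1}-q_j\le E_j(2\xi-8.5)\le E_j\max\{-5,\ 20\xi-40\}=\underline U_j-q_j.$$

So later rounds do not raise $\hat g(\hat v)$ either. Thus $\hat v$ remains the minimizer, and all answers agree with the final $\tilde f$.

*The remaining error.* A query in round $j$ has value at least $b_j-5E_j$, which decreases with $j$. Since $\|c_I-c_{j+1}\|_\infty\le r_j/19$, each piece of round $j$ has value at $c_I$ at most

$$b_j+\tfrac12\big(\tfrac{20}{19}\big)^2E_j-\tfrac{360}{19}E_j\le b_j-18E_j.$$

The right side increases with $j$. Hence every query has gap at least $13E_{I-1}$, and its squared gradient norm is at least that large.

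Also $\tilde f(0)\le U_0(0)=0$ and $\min\tilde f\ge-40m$, so $\|\nabla\tilde f(0)\|^2\le80m\Theta$. The squared gradient ratio is therefore at least $400^{-N/m}/(4\kappa)$. This forces $N=\Omega(k\ln X)$. ∎

### 5.6. Proof of Theorem 4

Fix a stage, and write $\phi=\phi_\lambda$ and $\Gamma=\bar s/\rho_-$. Then $\rho_+/s\le1/(64\Gamma)$.

#### 5.6.1. Geometry near a warm start

Sort the entries of $w$ outside a set $T$ by magnitude and split them into blocks of size $s$. The Euclidean norms of all blocks after the first sum to at most $\|w_{T^c}\|_1/\sqrt s$. This gives the standard inequalities

$$\|Aw\|\le\sqrt{\rho_+}\,\big(\|w\|+\|w\|_1/\sqrt s\big),\tag{13}$$

$$\sqrt{\rho_F}\,\operatorname{dist}(w,F)\le\|Aw\|+2\sqrt{\rho_+/s}\,\|w_{T^c}\|_1\qquad(|T|\le3s).\tag{14}$$

Inequality (14) also holds with left side $\sqrt{\rho_0}\|w\|$, and with left side $\sqrt{\rho_-}\|w\|$ when $|T|\le\bar s+s$. By the definition of $\rho_+$,

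$$\rho_+\|r\|^2\le s\tau^2\quad\Longrightarrow\quad\big|\{i:|(A^Tr)_i|>\tau\}\big|<s.\tag{15}$$

Let $T(x)=\{i:|\nabla_if(x)|>\lambda/2\}$ and $\mathcal S=\{x:\phi(x)\le\phi(\bar x)+\Gamma\lambda^2\}$. The next lemma follows the approach of Xiao & Zhang (2013).

**Lemma 5.** *If $\omega_\lambda(x)\le\lambda/8$, then $x\in\mathcal S$. Every $x\in\mathcal S$ satisfies $|T(x)|\le s$ and*

$$\tfrac29\rho_-\|x-x^\star\|^2\le\phi(x)-\phi^\star\le2\Gamma\lambda^2.$$

*Proof.* Put $w=x-\bar x$, $\alpha=\|Aw\|/(\lambda\sqrt\Gamma)$ and $e=\|w_{\bar S^c}\|_1/(\lambda\Gamma)$. By (14), $\|w_{\bar S}\|_1\le(\alpha+e/4)\lambda\Gamma$.

Every $\zeta\in\partial\phi(x)$ satisfies

$$\langle\zeta,w\rangle\ge\|Aw\|^2+\tfrac78\lambda\|w_{\bar S^c}\|_1-\tfrac98\lambda\|w_{\bar S}\|_1.$$

If $\|\zeta\|_\infty\le\lambda/8$, this gives $\alpha^2+\frac7{16}e\le\frac54\alpha$. Then $\alpha\le5/4$, $e\le1$ and $\|w\|_1\le3\lambda\Gamma$. Hence $\phi(x)-\phi(\bar x)\le\langle\zeta,w\rangle\le\Gamma\lambda^2$.

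For any $x$, expanding $f$ at $\bar x$ gives

$$\phi(x)-\phi(\bar x)\ge\Gamma\lambda^2\big(\tfrac12\alpha^2+\tfrac{19}{32}e-\tfrac98\alpha\big)\ge-\Gamma\lambda^2.$$

On $\mathcal S$ we therefore have $G:=\phi(x)-\phi^\star\le2\Gamma\lambda^2$ and $\alpha\le3$. Now (15) with $r=Aw$ and $\tau=3\lambda/8$ gives $|T(x)|\le s$.

Finally, let $w'=x-x^\star$. Optimality of $x^\star$ gives $G\ge\frac12\|Aw'\|^2+\frac\lambda2\|w'_{T(x^\star)^c}\|_1$. By (14),

$$\sqrt{\rho_-}\|w'\|\le\sqrt{2G}+\frac{G}{2\lambda\sqrt\Gamma}\le\frac32\sqrt{2G}.\qquad∎$$

Let $x_0$ be the starting point of the stage. For small $\delta$, the preceding stopping test gives $\omega_\lambda(x_0)\le3\delta\lambda\le\lambda/8$. This also holds in the first stage, since $\omega_{\lambda_0}(0)=0$. So $x_0$ and all centers and anchors lie in $\mathcal S$.

Outside $T(x_0)$, a nonzero entry of $x_0$ would give a residue of at least $\lambda/2$. Thus $x_0$ and $\zeta_0$ vanish there, and $\Delta_0\le18\delta s\lambda^2/\rho_+$. After any doubling of $\Delta$, condition B gives $\Delta\le(\phi(a)-\phi^\star)/8\le\Gamma\lambda^2/4$. For small $\delta$ we conclude that, throughout the stage,

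$$\Delta\le\frac{s\lambda^2}{256\rho_+}.\tag{16}$$

#### 5.6.2. Approximate sparsity from the certificate

Our iterates need not be sparse. The certificate (8) provides a substitute.

First, $|c-a|_S$ is bounded by an absolute constant. Between restarts there are at most 16 moves, each of length at most 4. Condition A resets the distance to zero. Condition B never increases the norm, and it contracts the norm by a factor of at least $\sqrt2$ unless the update is forgetting, which never occurs twice in a row. Thus $|c-a|_S\le128/(1-2^{-1/2})<440$. Points returned by probes lie within distance 444 of $a$.

**Lemma 6.** *There is an absolute constant $D$, independent of $\delta$, with the following property. At any time there is a set $T$ with $|T|\le2s$ such that*

$$\lambda\|\theta_{T^c}\|_1\le D\Delta$$

*whenever $\|\theta\|\le R$ and $0\le\theta_i\le|u_i-u_i'|$ for two points $u,u'$ in the set $\{\psi\le\phi(a),\ |\cdot-a|_S\le444\}$.*

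*Proof.* Apply the minimax theorem to (8) on $\{|u-a|_S\le1\}$. It gives a convex combination $\bar f$ of the functions $f_y$, $y\in\mathcal Y$, such that $\bar\psi=\bar f+\lambda\|\cdot\|_1\ge\phi(a)-8\Delta$ on this ball. Since $\bar\psi\le\psi\le\phi$, convexity along rays shows that $\bar\psi$ satisfies (8).

Let $\bar y$ be the same combination of the points $y$. Because $f$ is quadratic, $\nabla\bar f=\nabla f(\bar y)$ and $\bar f(a)\le f(a)-\frac12\|A(a-\bar y)\|^2$. Hence $\|A(a-\bar y)\|^2\le16\Delta$. Put

$$T=\{i:|\nabla_if(\bar y)|>3\lambda/4\}.$$

By (16) and (15) with $\tau=\lambda/4$, we have $|T|\le|T(a)|+s\le2s$.

Move each coordinate $u_i$ with $i\notin T$ toward zero by $\min\{|u_i|,\theta_i\}$. The displacement has $|\cdot|_S$-norm at most one. It lowers $\bar\psi$ by at least $\frac\lambda4\sum_{i\notin T}\min\{|u_i|,\theta_i\}$. By (8) for $\bar\psi$, this decrease is at most $8\cdot445\,\Delta$. The same holds for $u'$. Since $\theta_i\le\min\{|u_i|,\theta_i\}+\min\{|u'_i|,\theta_i\}$, the claim follows with $D=64\cdot445$. ∎

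#### 5.6.3. Counting the products

We verify the hypotheses of Lemma 2 with $M=A^TA$, $m_0=\rho_0$, $m_F=\rho_F$, $\bar L=\rho_+$ and an absolute constant $\beta$.

*Condition (i).* At a dilation, let $w=c-a$, and take $T$ from Lemma 6. Let $\tau$ be the $s$-th largest magnitude of an entry of $w$ outside $T$, or zero if there are fewer than $s$ such entries. Put $\theta_i=\min\{|w_i|,\tau\}$ outside $T$ and $\theta_i=0$ on $T$. Then $\|\theta\|^2\le\tau\|\theta\|_1\le\|\theta\|_1^2/s$.

If $\|\theta\|>R$, Lemma 6 applied to $R\theta/\|\theta\|$ gives $\lambda R\sqrt s\le D\Delta$. With (16), this means

$$s\lambda^2\le D^2\mu\Delta\le D^2\delta s\lambda^2/256,$$

which is false for small $\delta$. We now fix $\delta$.

Thus $\|\theta\|\le R$. Let $T'$ consist of $T$ and the indices of the $s$ largest remaining entries of $w$. Lemma 6 gives $\|w_{T'^c}\|_1\le D\Delta/\lambda$. Since $|w|_S\ge2$, inequality (16) yields

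$$\sqrt{\rho_+/s}\,\|v_{T'^c}\|_1=O(\sqrt\mu).$$

By Lemma 1, $\|Av\|^2\le16\mu$. So (14) gives $\operatorname{dist}(v,F)^2=O(\mu/\rho_F)$ and $\|v\|^2=O(\mu/\rho_0)$.

*Condition (ii).* Let $w=u-u_0$, so that $\|w\|\le4R/\sqrt t$. Apply Lemma 6, for the model at the start of the step, with $\theta_i=|w_i|/4$. This gives $\|w_{T^c}\|_1\le4D\Delta/\lambda$. By (13) and (16),

$$\|Aw\|^2=O\Big(\frac{\rho_+\Delta}{\mu t}+\Delta\Big).$$

The integer $t$ is doubled only if $\|Aw\|^2>2t\Delta$. Since $\mu\le\rho_+$, this forces $t^2=O(\rho_+/\mu)$.

*Termination.* At a stopping test, let $G=\phi(c)-\phi^\star$. Lemma 5 and (9) give $G=O(\bar\kappa\Delta)$. The points $\hat x$ and $x^\star$ are obtained by soft thresholding $c-\nabla f(c)/\mu_0$ and $x^\star-\nabla f(x^\star)/\mu_0$ at level $\lambda/\mu_0$. Since $\|\nabla f(c)-\nabla f(x^\star)\|_\infty\le\sqrt{2\rho_+G}$, these two arguments differ by at most $\eta=O(\sqrt{G/\rho_-})$ in each coordinate.

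If $\eta\le\lambda/(2\mu_0)$, then $\hat x$ is supported on $T(x^\star)$ and $\|\hat x-x^\star\|\le\sqrt s\,\eta$. In that case

$$\|\zeta\|_\infty=O\big(\rho_+\sqrt{sG/\rho_-}\big).$$

As $\hat\epsilon\le\lambda$, the test succeeds once $G$ is a small enough constant multiple of $\hat\epsilon^2\rho_-/(s\rho_+^2)$. With (16), this shows that $\Delta_0/\Delta=O(s^2\bar\kappa^2\lambda^2/\hat\epsilon^2)$ throughout the stage.

By Lemma 2, the stage uses

$$O\Big(\big(k+\sqrt{\rho_+/\rho_F}\big)\big((k+1)\ln(2\bar\kappa)+\ln s+\ln(\lambda/\hat\epsilon)\big)\Big)$$

evaluations, each costing $O(1)$ products with $A$ and $A^T$. There are $O(1+\ln(\lambda_0/\lambda_{\rm tgt}))$ stages, and $\lambda/\hat\epsilon=1/\delta$ in all but the last. Summing over the stages proves the theorem. ∎
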